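\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{\Large\bfseries Existence and Exact Regularity of $J_L(X+L_\eta)$ for L\'evy Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Following Barron~\cite{barron}, Fahs and Abou-Faycal~\cite{source} proved that $h(X+\sqrt[\alpha]{\eta}N)$ has a derivative $J_\alpha$ at every $\eta>0$ when $N$ is symmetric $\alpha$-stable and the independent Random Variable (RV) $X$ belongs to
\[
\mathcal L=\{\text{RVs } U:\ \E\ln(1+|U|)<\infty\}.
\]
We ask whether such a derivative can ever fail to exist, and which functions of $\eta$ it can be. For every non-deterministic real L\'evy process $L$ and every independent $X$, we prove that $h(X+L_\eta)$ is continuously differentiable on any open interval on which it is finite. Its derivative $J_L$ is positive and locally absolutely continuous, and $-dJ_L/d\eta$ has a positive lower semicontinuous version. On compact intervals there is no other restriction: a single explicit symmetric process produces every such function exactly, with inputs in $\mathcal L$. We also show that if the jumps of a symmetric stable process are thinned then, for a Baire-typical choice of input and thinning, the second derivative of the entropy fails to exist on a dense set.
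\end{abstract}

\section{Main Result}

The variables $\sqrt[\alpha]{\eta}N$ have the marginal laws of a L\'evy process. Along such a process the entropy is concave, hence differentiable almost everywhere~\cite{FA}. The content of the theorem in~\cite{source} is therefore that the entropy has no corner, and its proof uses the tails of the stable density and the logarithmic moment of $X$. We show that neither is needed.

Let $L=(L_\eta)_{\eta\ge0}$ be a real L\'evy process with drift $\gamma$, Gaussian variance $\sigma^2$ and L\'evy measure $\nu$, where $(\sigma,\nu)\ne(0,0)$. Let $X$ be independent of $L$ and put $Y_\eta=X+L_\eta$. We say that $h(Y_\eta)$ is \emph{finite} if $Y_\eta$ has a Probability Density Function (PDF) $q_\eta$ with $\int q_\eta|\ln q_\eta|\,dy<\infty$. Write $\tau_af(y)=f(y-a)$ and
\[
B(u,v)=u\ln\frac uv-u+v,\qquad B(0,v)=v,\qquad B(u,0)=\infty\quad(u>0).
\]
On $[0,\infty)^2$ the function $B$ is non-negative, convex, homogeneous of degree one and lower semicontinuous (LSC). For an RV $Y$ with PDF $q$, let $\rho=q'/q$ and
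\begin{align}
J_L(Y)&=\frac{\sigma^2}2\int q\rho^2\,dy+\iint B(\tau_aq,q)\,dy\,\nu(da),\label{defJ}\\
K_L(Y)&=\frac{\sigma^4}2\int q(\rho')^2\,dy+\sigma^2\iint\tau_aq\,(\tau_a\rho-\rho)^2\,dy\,\nu(da)\nonumber\\
&\qquad+\iiint_{\{q>0\}}B\Big(\tau_{a+b}q,\frac{\tau_aq\,\tau_bq}{q}\Big)\,dy\,\nu(da)\,\nu(db).\label{defK}
\end{align}
The terms containing $\rho$ are omitted if $\sigma=0$. If $\sigma>0$, then $q_\eta$ is smooth and positive for $\eta>0$, so these terms are defined for $Y_\eta$.

\begin{theorem}\label{thm1}
Assume that $h(Y_\eta)$ is finite for all $\eta$ in an open interval $\mathcal I\subset(0,\infty)$. Then $h(Y_\eta)$ is continuously differentiable on $\mathcal I$ and
\[
\frac{d}{d\eta}h(Y_\eta)=J_L(Y_\eta)\in(0,\infty).
\]
Moreover, $\eta\mapsto K_L(Y_\eta)$ is an LSC function from $\mathcal I$ to $(0,\infty]$, and
\begin{equation}\label{second}
J_L(Y_s)-J_L(Y_t)=\int_s^tK_L(Y_\eta)\,d\eta\qquad\text{for all } s<t \text{ in }\mathcal I.
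\end{equation}
\end{theorem}

The only hypothesis is the one needed to speak of the derivative. Theorem~\ref{thm2} below shows that, on compact intervals, the conclusion is complete.

To recover the result of~\cite{source}, note that for $u\ge0$ and $y\in\R$,
\begin{equation}\label{dom}
|u\ln u|\le u\ln(e+u)+u\ln(1+y^2)+\frac1{1+y^2}.
\end{equation}
Hence an RV in $\mathcal L$ with a bounded PDF has finite entropy. Theorem~\ref{thm1} thus applies with $\mathcal I=(0,\infty)$ to every $X\in\mathcal L$ and every stable process, including the totally skewed ones. In the symmetric case $J_L$ is the $J_\alpha$ of~\cite{source}.

For Gaussian perturbations, de Bruijn's identity without a variance assumption is treated by Gavalakis and Kontoyiannis~\cite{GK}, and Guo, Wu, Shamai and Verd\'u~\cite{GWSV} proved that the minimum mean-square error is infinitely differentiable for every input. The expressions~(\ref{defJ}) and~(\ref{defK}) are what formal differentiation gives, and we do not claim them as new. Non-local Fisher informations and the associated entropy balance appear in~\cite{erbar,FZGW,MZ}. Second-derivative formulas are given for the heat flow in~\cite{villani} and, under summability assumptions, for Markov chains in~\cite{WZ}. What we have not found in earlier work is differentiability at every point and the identity~(\ref{second}) for arbitrary $X$ and $L$, or any converse.

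Let $P_\eta f(y)=\E f(y-L_\eta)$. This is a strongly continuous contraction semigroup on $L^1$, and $q_{s+\eta}=P_\eta q_s$. If $f,f',f''$ are continuous and vanish at infinity, then $\partial_\eta P_\eta f=AP_\eta f=P_\eta Af$~\cite[Thm.~31.5]{sato}, where
\[
Af=\frac{\sigma^2}2f''-\gamma f'+\int\big(\tau_af-f+a1_{\{|a|\le1\}}f'\big)\,\nu(da).
\]
For a convex $C^2$ function $\Phi$ and a smooth vector-valued function $z$, put
\begin{align*}
B_\Phi(w,x)&=\Phi(w)-\Phi(x)-\nabla\Phi(x)\cdot(w-x),\\
\mathcal D_\Phi(z)&=\frac{\sigma^2}2\int\Phi''(z)[z',z']\,dy+\iint B_\Phi(\tau_bz,z)\,dy\,\nu(db).
\end{align*}
We denote by $f^\delta$ the convolution of $f$, in the variable $y$, with the centered Gaussian PDF of variance $\delta$. We use the Dominated Convergence Theorem (DCT) also in its generalized form, in which the majorants converge in $L^1$. Three lemmas are needed; the last two are under the hypothesis of Theorem~\ref{thm1}.

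\begin{lemma}\label{lem1}
Let $z:\R\to\R^d$ be smooth, with $z$ and all its derivatives integrable, and let $z_\eta=P_\eta z$. Let $\Phi$ be convex and $C^2$ on an open convex set containing the values of all the $z_\eta$, with $|\nabla\Phi|\le C$ and $|\Phi(x)|\le C|x|$. If $\Phi''(z_\eta)[z_\eta',z_\eta']$ is integrable for each $\eta$, then
\[
\int\Phi(z_0)\,dy-\int\Phi(z_t)\,dy=\int_0^t\mathcal D_\Phi(z_\eta)\,d\eta .
\]
\end{lemma}

\begin{lemma}\label{lem2}
For $s<t$ in $\mathcal I$, we have $h(Y_t)-h(Y_s)=\int_s^tJ_L(Y_\eta)\,d\eta$.
\end{lemma}

\begin{lemma}\label{lem3}
$J_L(Y_\eta)$ is finite for every $\eta\in\mathcal I$, and~(\ref{second}) holds.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem1}]
Since $\|Az_\eta\|_1\le\|Az\|_1<\infty$, Fubini's theorem shows that the left-hand side equals
\[
-\int_0^t\!\!\int\nabla\Phi(z_\eta)\cdot Az_\eta\,dy\,d\eta .
\]
The function $f=\Phi\circ z_\eta$ and its first two derivatives are integrable. As $\|\tau_af-f+af'\|_1\le a^2\|f''\|_1/2$, Fubini's theorem also gives $\int Af\,dy=0$. Finally, $Af-\nabla\Phi(z_\eta)\cdot Az_\eta$ is pointwise the $dy$-integrand of $\mathcal D_\Phi(z_\eta)$.
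\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem2}]
For $0<\epsilon\le1$ let $\Phi_\epsilon(u)=(u+\epsilon)\ln(1+u/\epsilon)$, so that
\[
\mathcal D_{\Phi_\epsilon}(q)=\frac{\sigma^2}2\int\frac{(q')^2}{q+\epsilon}\,dy+\iint B(\tau_aq+\epsilon,q+\epsilon)\,dy\,\nu(da).
\]
Lemma~\ref{lem1} applies to $z=q_s^\delta$ on the interval $(-\epsilon/2,\|q_s^\delta\|_\infty+1)$. It gives
\begin{equation}\label{epsid}
\int\Phi_\epsilon(q_s)\,dy-\int\Phi_\epsilon(q_t)\,dy=\int_s^t\mathcal D_{\Phi_\epsilon}(q_\eta)\,d\eta
\end{equation}
with $q^\delta$ in place of $q$. Every integrand here is a non-negative continuous convex function of $(q,q',\tau_aq)$. By Jensen's inequality, each of the three terms for $q^\delta$ is at most the corresponding term for $q$. By Fatou's lemma it therefore converges to that term as $\delta\to0$. This proves~(\ref{epsid}).

Now let $\epsilon\downarrow0$. The derivative of $B(u+\epsilon,v+\epsilon)$ in $\epsilon$ is $\ln r+1-r\le0$, where $r=(u+\epsilon)/(v+\epsilon)$. So the right-hand side of~(\ref{epsid}) increases to $\int_s^tJ_L(Y_\eta)\,d\eta$. On the left-hand side, since $q_s$ and $q_t$ have equal mass, we may replace $\Phi_\epsilon(u)$ by
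\[
\Phi_\epsilon(u)+u\ln\epsilon=u\ln(u+\epsilon)+\epsilon\ln(1+u/\epsilon).
\]
This tends to $u\ln u$ and is bounded in absolute value by $u|\ln u|+2u$. The DCT completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem3}]
The integrands in~(\ref{defJ}) are convex in $(q,q',\tau_aq)$, so $J_L(Y_\eta)$ is non-increasing by Jensen's inequality. It is locally integrable by Lemma~\ref{lem2}, hence finite throughout $\mathcal I$.

Fix $s<t$ in $\mathcal I$. Since $J_L(Y_s)<\infty$, the set $\mathcal G=\{a:\tau_aq_s\ll q_s\}$ has full $\nu$-measure. Convolution preserves absolute continuity, so
\begin{equation}\label{ac}
\tau_{a+b}q_\eta\ll\tau_bq_\eta\ll q_\eta\qquad(a,b\in\mathcal G,\ \eta\ge s).
\end{equation}

Let $\varphi\in C^2(\R)$ be convex with $\varphi''$ compactly supported, and put $\Phi(x)=x_2\varphi(x_1/x_2)$ on the half-plane $x_2>0$. Then $|\nabla\Phi|\le C$, $|\Phi(x)|\le C|x|$ and $\|\Phi''(x)\|\le C/|x|$. By homogeneity,
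\begin{equation}\label{breg}
B_\Phi(w,x)=\Phi(w)-\nabla\Phi(x)\cdot w=w_2\,B_\varphi\Big(\frac{w_1}{w_2},\frac{x_1}{x_2}\Big)\le C|w|.
\end{equation}
Take either $g_\eta=\tau_aq_\eta$ with $a\in\mathcal G$ or, if $\sigma>0$, $g_\eta=q_\eta'$. Put $z_\eta=(g_\eta,q_\eta)$ and $r_\eta=g_\eta/q_\eta$. We claim that
\begin{align}
&\int_{\{q_s>0\}}q_s\varphi(r_s)\,dy-\int_{\{q_t>0\}}q_t\varphi(r_t)\,dy\nonumber\\
&\quad=\int_s^t\bigg[\frac{\sigma^2}2\int q_\eta\varphi''(r_\eta)(r_\eta')^2\,dy
+\iint_{\{\tau_bq_\eta>0\}}\tau_bq_\eta\,B_\varphi(\tau_br_\eta,r_\eta)\,dy\,\nu(db)\bigg]d\eta.\label{phiid}
\end{align}

Suppose first that $\sigma>0$. Then $q_\eta$ is the convolution of a probability measure with a Gaussian PDF $p$, and the Cauchy--Schwarz inequality gives $\int(q_\eta^{(k)})^2/q_\eta\le\int(p^{(k)})^2/p<\infty$. Thus $|z_\eta'|^2/|z_\eta|$ is integrable, and~(\ref{phiid}) is Lemma~\ref{lem1}.

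Suppose next that $\sigma=0$. The same argument proves~(\ref{phiid}) for $q^\delta$, and we let $\delta\to0$. The left-hand side converges because $\Phi$ is Lipschitz, $z_\eta^\delta\to z_\eta$ in $L^1$, and $z_\eta=0$ almost everywhere on $\{q_\eta=0\}$.

The integrand $B_\Phi(\tau_bz_\eta^\delta,z_\eta^\delta)$ on the right converges almost everywhere to the one in~(\ref{phiid}). Indeed, where $\tau_bq_\eta>0$ we also have $q_\eta>0$ by~(\ref{ac}), and continuity applies. Where $\tau_bq_\eta=0$ we have $\tau_bz_\eta=0$ by~(\ref{ac}), and the limit is zero by~(\ref{breg}).

To find a majorant, let $\Theta(u,v)=(u-v)^2/(u+v)$, with $\Theta(0,0)=0$. For $w,x\in(0,\infty)^2$,
\[
B_\Phi(w,x)\le C\frac{|w-x|^2}{|w|+|x|}\le C\big(\Theta(w_1,x_1)+\Theta(w_2,x_2)\big).
\]
The first inequality follows from the Hessian bound if $|w-x|\le|x|/2$, and from the gradient bound otherwise. Since $\Theta\le2B$, Lemma~\ref{lem2} shows that $W(\eta,b,y)=\Theta(q_\eta(y-b),q_\eta(y))$ is integrable for $d\eta\,\nu(db)\,dy$ over $s\le\eta\le t$. Since $\Theta$ is convex,
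\[
0\le B_\Phi(\tau_bz_\eta^\delta,z_\eta^\delta)\le C\,(W+\tau_aW)^\delta .
\]
These majorants converge in $L^1(d\eta\,\nu(db)\,dy)$, so the DCT proves~(\ref{phiid}).

It remains to remove the truncation of $\varphi$. Note that $B_\varphi(u,v)=\int_v^u(u-x)\varphi''(x)\,dx$ is monotone in $\varphi''$. For $g_\eta=\tau_aq_\eta$, take $\varphi(1)=\varphi'(1)=0$ and let $\varphi''(x)$ increase to $1/x$ on $(0,\infty)$. Monotone convergence in~(\ref{phiid}) gives, with $q=q_\eta$,
\begin{align*}
&\int B(\tau_aq_s,q_s)\,dy-\int B(\tau_aq_t,q_t)\,dy\\
&\quad=\int_s^t\bigg[\frac{\sigma^2}2\int\tau_aq\,(\tau_a\rho-\rho)^2\,dy
+\iint_{\{q>0\}}B\Big(\tau_{a+b}q,\frac{\tau_aq\,\tau_bq}q\Big)dy\,\nu(db)\bigg]d\eta
\end{align*}
for $\nu$-almost every $a$. For $g_\eta=q_\eta'$, take $\varphi(0)=\varphi'(0)=0$ and let $\varphi''$ increase to $2$. This gives
\[
\int q_s\rho_s^2\,dy-\int q_t\rho_t^2\,dy
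=\int_s^t\bigg[\sigma^2\int q(\rho')^2\,dy+\iint\tau_bq\,(\tau_b\rho-\rho)^2\,dy\,\nu(db)\bigg]d\eta .
\]
Integrating the first identity against $\nu(da)$ and adding $\sigma^2/2$ times the second yields~(\ref{second}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
By Lemma~\ref{lem3}, $J_L(Y_\eta)$ is finite and continuous. By Lemma~\ref{lem2} it is then the derivative of $h(Y_\eta)$ at every point of $\mathcal I$.

Let $\eta_\ell\to\eta\in\mathcal I$. Then $q_{\eta_\ell}\to q_\eta$ in $L^1$, and if $\sigma>0$ the same holds for the first two derivatives. Pass to a subsequence along which $K_L(Y_{\eta_\ell})$ tends to its lower limit and these convergences hold almost everywhere. Since $B$ is LSC, Fatou's lemma in~(\ref{defK}) gives $K_L(Y_\eta)\le\liminf K_L(Y_{\eta_\ell})$.

Suppose that $K_L(Y_\eta)=0$, and write $q=q_\eta$. If $\sigma>0$, then $\rho$ is constant, which is impossible for a positive PDF on $\R$. If $\sigma=0$, then~(\ref{defK}) and~(\ref{ac}) give $q\,\tau_{a+b}q=\tau_aq\,\tau_bq$ almost everywhere, for $\nu\otimes\nu$-almost all $(a,b)$. Taking square roots and integrating, we find that the continuous function $R(x)=\int\sqrt{q\,\tau_xq}\,dy$ satisfies
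\[
R(a+b)=R(a-b)\qquad\text{for all } a,b\in\operatorname{supp}\nu .
\]
With $a=b\ne0$ this gives $R(2a)=1$. Hence $q$ is periodic, which is again impossible. Thus $K_L(Y_\eta)>0$, and~(\ref{second}) implies $J_L(Y_\eta)>0$.
\end{IEEEproof}

\section{Converse Result}

Let $N_j^+,N_j^-$, $j\ge1$, be independent Poisson processes of rate $j^{-2/3}$, and define
\[
L^*_\eta=\sum_{j\ge1}3^{-j}\big(N_j^+(\eta)-N_j^-(\eta)\big).
\]
This is a symmetric L\'evy process with L\'evy measure $\nu^*=\sum_jj^{-2/3}(\delta_{3^{-j}}+\delta_{-3^{-j}})$. Its jumps are bounded, so it has all exponential moments.

\begin{theorem}\label{thm2}
Let $T,\beta>0$ and let $\kappa:[0,T]\to(0,\infty]$ be LSC and integrable. There is an $X\in\mathcal L$ with a bounded continuous PDF such that $h(X+L^*_\eta)$ is finite for all $\eta\ge0$ and
\[
J_{L^*}(X+L^*_\eta)=\beta+\int_\eta^T\kappa(x)\,dx,\qquad0<\eta\le T.
\]
\end{theorem}

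\begin{corollary}\label{cor}
Let $0<s<t$ and $F:[s,t]\to\R$. The following are equivalent.
\begin{enumerate}
\item There are a non-deterministic L\'evy process $L$ and an independent $X$ such that $h(X+L_\eta)$ is finite near $[s,t]$ and has derivative $F$ on $[s,t]$.
\item The same holds with $L=L^*$ and some $X\in\mathcal L$.
\item $F(t)>0$ and $F(\eta)=F(t)+\int_\eta^t\kappa$ for some integrable LSC function $\kappa:[s,t]\to(0,\infty]$.
\end{enumerate}
\end{corollary}

Indeed, 1) implies 3) by Theorem~\ref{thm1}. To see that 3) implies 2), set $\kappa$ equal to its positive minimum on $[0,s]$ and apply Theorem~\ref{thm2}. We note three consequences.
\begin{itemize}
\item The second derivative of the entropy can equal $-\infty$ at every point of a prescribed null set in $(s,t)$. Take $\kappa=1+\sum_i1_{O_i}$, where the $O_i$ are open sets containing the null set and $\sum_i|O_i|<\infty$.
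\item Every smooth $F$ with $F>0$ and $F'<0$ occurs, so no derivative of the entropy of order three or more has a fixed sign. For Gaussian noise on $\R$, the signs alternate up to order four~\cite{CG} and need not at order five~\cite{GS}.
\item If $\mathcal C\subset[s,t]$ is a Cantor set of positive measure, then $-F'=2-1_{\mathcal C}$ occurs but $-F'=1+1_{\mathcal C}$ does not. In the second case the non-empty open set $\{\kappa>1\}$ would agree almost everywhere with a closed nowhere dense set.
\end{itemize}

The construction starts from the fact that the output entropy of a random code grows until the output is almost uniform, and then stops. This is the soft covering phenomenon of Wyner~\cite{wyner} and Han and Verd\'u~\cite{HV}, and it gives an approximate corner. Adding noise to the code in advance moves the corner. Placing many such inputs far apart adds their entropy curves.

In this section $P_\eta$ and $A$ refer to $L^*$, so $Af=\int(\tau_af-f)\,\nu^*(da)$. For a large integer $m$, put
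\[
n=m+\lceil m^{5/6}\rceil,\qquad Q=3^{n-m},\qquad
\Lambda=2\sum_{m<j\le n}j^{-2/3}\sim2m^{1/6},\qquad c=\tfrac23\Lambda\ln m,
\]
\[
Z_\eta=\sum_{m<j\le n}3^{n-j}\big(N_j^+(\eta)-N_j^-(\eta)\big).
\]
Asymptotic notation refers to $m\to\infty$, and constants do not depend on $m$. We write $H$ for discrete entropy, and $\Ent(v)=\int_0^1v\ln v\,dy$ for a function $v\ge0$ of period one and mean one. We use three standard facts.
\begin{itemize}
\item[(a)] The entropy of a mixture of two PDFs exceeds the weighted mean of their entropies by an amount between $0$ and the entropy of the weights.
\item[(b)] A bound on $\E|Y|$ bounds $h(Y)$ and $H(\lfloor Y\rfloor)$ from above.
\item[(c)] If $Y$ has a bounded PDF $q$ and $\E|Y|\le C$, then $h(Y)=-\Ent\big(\sum_{k\in\Z}\tau_kq\big)+O(1)$. The error is $H(\lfloor Y\rfloor\mid Y\bmod1)$, so its bound depends only on $C$.
\end{itemize}

Let $\mathcal R$ be the class of smooth positive functions $f$ such that $|f^{(k)}|\le C_kf$ for all $k$, and $f(y)\le Ce^{-\omega|y|}$ for some $\omega>0$. It is preserved by sums, positive multiples, translations and $P_\eta$. For $f\in\mathcal R$ the Mean Value Theorem (MVT) gives $|A^kf|\le C_k'f$. Hence $|\partial_\eta^kP_\eta f|\le C_k'P_\eta f$. Also $|\ln P_\eta f(y)|\le C(1+|y|)$, locally uniformly in $\eta$. Therefore
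\[
h_f(\eta)=-\int P_\eta f\,\ln P_\eta f\,dy
\]
is smooth on $[0,\infty)$ and may be differentiated under the integral sign. We do not require $f$ to have mass one, and we note that $h_{\mu f}'=\mu h_f'$ for $\mu>0$. The proof rests on two lemmas.

\begin{lemma}\label{lem4}
Let $\theta>0$. For large $m$ there is a smooth function $u=u_m$, of period $3^{-m}$ and mean one, such that
\begin{equation}\label{ubounds}
u\ge1/c,\qquad|u^{(k)}|\le C_k3^{nk}e^{\theta c}\quad(k\ge0),
\end{equation}
and such that, for every $\eta\ge0$ and for both $\xi=3^{-n}Z_\eta$ and $\xi=L^*_\eta$,
\begin{equation}\label{hinge}
\Ent\big(\E\,u(\cdot-\xi)\big)=c\,(\theta-\eta)_++o(c).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem5}
Let $f\in\mathcal R$, and let $w\ge0$ be smooth with compact support in $(-1,T+1)$. There are functions $p_m\ge0$ with $f+p_m\in\mathcal R$ such that
\begin{equation}\label{small}
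\|p_m\|_1+\|p_m\|_\infty\to0,\qquad\limsup_m\int p_m\ln(1+|y|)\,dy\le4(T+3)\int w,
\end{equation}
and
\begin{equation}\label{approx}
h_{f+p_m}'(\eta)\longrightarrow h_f'(\eta)+\int_\eta^\infty w(x)\,dx\qquad\text{in } C^1[0,T].
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem4}]
Let $M=\lceil Qe^{-\theta c}\rceil$. Since $c=o(\ln Q)$, we have $Q/M\le e^{\theta c}$ and $\ln(Q/M)=\theta c+o(1)$. For a set $S\subset\Z/Q\Z$ of size $M$, let $U$ be uniform on $S$ and independent of the noise, and put
\[
d_S(\eta)=\ln Q-H(U+Z_\eta\bmod Q).
\]
We first find $S$ with $d_S(\theta)=o(c)$. Let $p$ be the probability mass function of $Z=Z_\theta\bmod Q$, and choose $S$ uniformly at random. Given $(U,Z)$, each $k\ne U$ lies in $S$ with probability $(M-1)/(Q-1)\le M/Q$. Jensen's inequality gives
\begin{equation}\label{soft}
\E\,d_S(\theta)=\E\ln\Big(\frac QM\sum_{k\in S}p(U+Z-k)\Big)\le\E\ln\big(1+e^{\theta c}p(Z)\big).
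\end{equation}

Let $\mathcal E$ be the event that $N_j^+(\theta)+N_j^-(\theta)\le1$ for all $m<j\le n$, and put $p_0(z)=\Pr(Z=z,\mathcal E)$. Then
\[
\Pr(\mathcal E^c)\le4\theta^2\sum_{j>m}j^{-4/3}\to0,\qquad
\Pr\big(p(Z)>2p_0(Z)\big)\le2\sum_z(p-p_0)(z)=2\Pr(\mathcal E^c).
\]
Every residue modulo $Q$ has exactly one ternary expansion with $n-m$ digits in $\{-1,0,1\}$. So on $\mathcal E$ the residue $Z$ determines all the numbers $N_j^\pm(\theta)$, $m<j\le n$. If $\Pi$ is their sum, it follows that
\[
p_0(Z)\le(\theta m^{-2/3})^{\Pi}\qquad\text{on }\mathcal E .
\]
The variable $\Pi$ is Poisson with mean $\theta\Lambda\to\infty$, so $\Pi/\Lambda\to\theta$ in probability. Consequently $c^{-1}\ln(1+e^{\theta c}p(Z))$ tends to zero in probability. It is also bounded, so~(\ref{soft}) provides a set $S$ with $d_S(\theta)=o(c)$. We fix this set.

The function $d_S$ is non-negative, continuous and non-increasing. It is also convex, by the usual argument (cf.~\cite{KV}). Namely, if $\tilde Z$ is an independent copy of the process, then
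\[
d_S(\eta)-d_S(\eta+\delta)=I(\tilde Z_\delta;\,U+Z_\eta+\tilde Z_\delta\bmod Q),
\]
which is non-increasing in $\eta$ by data processing. Since $d_S(0)\le\theta c$, we conclude that
\begin{equation}\label{dS}
d_S(\eta)\le c\,(\theta-\eta)_++o(c).
\end{equation}

Let $V$ be an independent RV with a fixed smooth PDF $\psi$, compactly supported in $(0,1)$. Define
\[
v(y)=\frac QM\sum_{k\in S+Q\Z}\psi(3^ny-k).
\]
This function has period $3^{-m}$ and mean one. For both choices of $\xi$ we have $3^n\xi\equiv Z_\eta+R$ modulo $Q$, where $R$ is independent of $Z_\eta$ and $\E|R|\le\eta$. Indeed, $R=0$ in the first case. In the second case the levels $j\le m$ contribute multiples of $Q$, and $R$ collects the levels $j>n$. Thus
\[
\Ent\big(\E\,v(\cdot-\xi)\big)=\ln Q-h(U+Z_\eta+V+R\bmod Q).
\]
Dropping $R$ can only lower the last entropy. That entropy is also at most $\ln M+H(Z_\eta)+h(V+R)$. Hence
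\begin{equation}\label{sandwich}
\theta c-H(Z_\eta)-O(1)\le\Ent\big(\E\,v(\cdot-\xi)\big)\le d_S(\eta)-h(V).
\end{equation}
By comparison with the geometric law, a Poisson variable of mean $\lambda\le1$ has entropy at most $\lambda\ln(1/\lambda)+2\lambda$. Summing over the levels gives $H(Z_\eta)\le\eta c+O(\Lambda)=\eta c+o(c)$. As $\Ent\ge0$, equations~(\ref{dS}) and~(\ref{sandwich}) prove~(\ref{hinge}) for $v$.

Finally take $u=(1-1/c)v+1/c$. It satisfies~(\ref{ubounds}), and it satisfies~(\ref{hinge}) by fact~(a).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem5}]
Apply Lemma~\ref{lem4} with $\theta=T+2$. Let
\[
\phi(y)=\tfrac12\big(\tanh(y+\tfrac12)-\tanh(y-\tfrac12)\big),\qquad g=\phi u,\qquad G_m=h_g/c .
\]
We have $\phi\in\mathcal R$, $\phi\le Ce^{-2|y|}$ and $\sum_k\tau_k\phi=1$. It follows that $g\in\mathcal R$ is a PDF whose first absolute moment is bounded in $m$, and that $\sum_k\tau_kP_\eta g=P_\eta u$. By fact~(c) and~(\ref{hinge}),
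\begin{equation}\label{Gm}
G_m(\eta)\to-(\theta-\eta)_+ .
\end{equation}
The convergence is uniform on $[0,2\theta]$ because each $G_m$ is non-decreasing.

Next we bound the derivatives of $G_m$. Put $\Gamma=e^{(\theta+1)c}$. For $k\le3$ and $|a_i|\le1/3$, the MVT and~(\ref{ubounds}) give
\[
\Big|\prod_{i=1}^k(\tau_{a_i}-1)\,g\Big|\le Ce^{\theta c}\phi\prod_{i=1}^k\min(1,3^n|a_i|).
\]
Now $\int\min(1,3^n|a|)\,\nu^*(da)\le2n+1=O(c^6)$ and $\phi\le cg$. So $|A^kg|\le\Gamma g$ for large $m$. For $q=P_\eta g$ and $0\le\eta\le2\theta$ we then have
\begin{equation}\label{gbounds}
|\partial_\eta^kq|\le\Gamma q\quad(k\le3),\qquad q(y)\le\Gamma e^{-2|y|},\qquad
\int q|\ln q|\,dy\le h_g(\eta)+2\ln\Gamma=O(c).
\end{equation}
Differentiating $q\ln q$ up to three times and dividing by $c$, we obtain for large $m$
\begin{equation}\label{Gder}
|G_m^{(k)}|\le\Gamma^3\quad\text{on }[0,2\theta],\qquad k=1,2,3.
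\end{equation}

Let $\Delta=\Gamma^{-4}$, and let $x_i=-1+i\Delta$ for $1\le i\le i_*=\lfloor(T+2)/\Delta\rfloor$. Define
\[
p_m=\sum_i\mu_i\,\tau_{ic^2}P_{\theta-x_i}g,\qquad\mu_i=\frac{\Delta\,w(x_i)}c,
\]
omitting the terms with $\mu_i=0$. Its mass is $(\int w+o(1))/c$, and $\|p_m\|_\infty=O(\Gamma^{-3})$ by~(\ref{gbounds}). Its logarithmic moment is at most
\[
\big(\ln(1+i_*c^2)+O(1)\big)\sum_i\mu_i\longrightarrow4(\theta+1)\int w .
\]
This proves~(\ref{small}).

We now show that the entropy curves of the pieces add up. For $0\le\eta\le T$, put $v_0=P_\eta f$ and $v_i=\mu_i\tau_{ic^2}P_{\eta+\theta-x_i}g$; the times $\eta+\theta-x_i$ lie in $[0,2\theta]$. There is an $\omega>0$ such that, for large $m$ and all $i\ge0$,
\[
|\partial_\eta v_i|,\ |\partial_\eta^2v_i|\le\Gamma v_i,\qquad v_i(y)\le Ce^{-\omega|y-ic^2|}.
\]
Let $\Psi(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b$. Then
\begin{equation}\label{overlap}
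-\sum_{i\ge0}\int v_i\ln v_i\,dy-h_{f+p_m}(\eta)=\sum_{i\ge1}\int\Psi(v_0+\dots+v_{i-1},v_i)\,dy .
\end{equation}
The quantities $a\Psi_a=a\ln(1+b/a)$ and $b\Psi_b=b\ln(1+a/b)$ are at most $\sqrt{ab}$. So is
\[
a^2|\Psi_{aa}|=ab\,\Psi_{ab}=b^2|\Psi_{bb}|=\frac{ab}{a+b}.
\]
Hence the first two $\eta$-derivatives of~(\ref{overlap}) are bounded by
\[
C\Gamma^2\sum_{i\ne j}\int\sqrt{v_iv_j}\,dy\le C\Gamma^2i_*^2\,e^{-\omega c^2/4}.
\]
This tends to zero because $\Gamma$ and $i_*$ are $e^{O(c)}$. Therefore, for $k=1,2$ and uniformly on $[0,T]$,
\begin{align}
h_{f+p_m}^{(k)}(\eta)-h_f^{(k)}(\eta)&=\sum_i\Delta\,w(x_i)\,G_m^{(k)}(\eta+\theta-x_i)+o(1)\nonumber\\
&=\int w(x)\,G_m^{(k)}(\eta+\theta-x)\,dx+o(1)\label{riemann}\\
&=-\int w^{(k)}(x)\,(x-\eta)_+\,dx+o(1).\label{parts}
\end{align}
In~(\ref{riemann}) the error of the Riemann sum is $O(\Delta\Gamma^3)$ by~(\ref{Gder}). For~(\ref{parts}) we integrate by parts $k$ times and use~(\ref{Gm}). The main term in~(\ref{parts}) is $\int_\eta^\infty w$ for $k=1$ and $-w(\eta)$ for $k=2$, which proves~(\ref{approx}).
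\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
Since $\kappa$ is LSC with a positive minimum, it is the pointwise limit of continuous functions $0<\kappa_0<\kappa_1<\cdots$. Choose also numbers $0<\beta_0<\beta_1<\cdots$ tending to $\beta$. We construct PDFs $f_\ell\in\mathcal R$ such that
\begin{equation}\label{induct}
\kappa_{\ell-1}<-h_{f_\ell}''<\kappa_\ell\ \text{ on }[0,T],\qquad\beta_{\ell-1}<h_{f_\ell}'(T)<\beta_\ell,
\end{equation}
where the lower bounds are omitted for $\ell=0$.

Start with $f_0(y)=\epsilon\phi(\epsilon y)$. Then $|Af_0|+|A^2f_0|\le C\epsilon f_0$, and $\int P_\eta f_0|\ln P_\eta f_0|\,dy\le C\ln(1/\epsilon)$ for $\eta\le T$ and small $\epsilon$. Thus $|h_{f_0}'|+|h_{f_0}''|\le C\epsilon\ln(1/\epsilon)$ on $[0,T]$, and~(\ref{induct}) holds if $\epsilon$ is small enough.

Given $f_\ell$, the upper bounds in~(\ref{induct}) allow us to choose a smooth $w_\ell\ge0$, compactly supported in $(-1,T+1)$, with
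\[
\kappa_\ell<-h_{f_\ell}''+w_\ell<\kappa_{\ell+1}\ \text{ on }[0,T],\qquad
\beta_\ell<h_{f_\ell}'(T)+\int_T^\infty w_\ell<\beta_{\ell+1},\qquad
\int_{-1}^0w_\ell\le2^{-\ell}.
\]
Apply Lemma~\ref{lem5} to $f_\ell$ and $w_\ell$, take $p^{[\ell]}=p_m$, and put
\[
f_{\ell+1}=\frac{f_\ell+p^{[\ell]}}{1+\|p^{[\ell]}\|_1}.
\]
If $m$ is large enough, then~(\ref{induct}) holds for $\ell+1$ and
\[
\|p^{[\ell]}\|_1+\|p^{[\ell]}\|_\infty\le2^{-\ell},\qquad
\int p^{[\ell]}\ln(1+|y|)\,dy\le4(T+3)\int w_\ell+2^{-\ell}.
\]

For $\ell\ge1$ we have
\[
\int w_\ell\le2^{-\ell}+\int_0^T(\kappa_{\ell+1}-\kappa_{\ell-1})+\beta_{\ell+1}-\beta_{\ell-1},
\]
which is summable because $\kappa$ is integrable. So $\bar f=f_0+\sum_\ell p^{[\ell]}$ is bounded and integrable, and it has a finite logarithmic moment. Moreover $f_\ell\le\bar f$ and $|f_{\ell+1}-f_\ell|\le p^{[\ell]}+2^{-\ell}\bar f$. Hence $f_\ell$ converges, uniformly and in $L^1$, to the bounded continuous PDF of an RV $X\in\mathcal L$.

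The right-hand side of~(\ref{dom}) is increasing in $u$ and is integrable for $u=P_\eta\bar f(y)$. By the DCT, $h(X+L^*_\eta)$ is finite and equals $\lim_\ell h_{f_\ell}(\eta)$ for every $\eta\ge0$. By~(\ref{induct}), $h_{f_\ell}'(\eta)\to\beta+\int_\eta^T\kappa$ uniformly on $[0,T]$. This limit is therefore the derivative of $h(X+L^*_\eta)$, and Theorem~\ref{thm1} identifies it with $J_{L^*}(X+L^*_\eta)$ on $(0,T]$.
\end{IEEEproof}

\section{Thinned Stable Perturbations}

The L\'evy measure of $L^*$ is atomic. We finally show that the second derivative also fails to exist for noises that have PDFs and are components of the stable noise of~\cite{source}.

Fix $0<\alpha<2$, and let $\nu_\alpha(da)=C_\alpha|a|^{-1-\alpha}da$ be the L\'evy measure of $N\sim\mathcal S(\alpha;1)$. For a symmetric Borel set $D\subset[-1,1]$, let $L^D$ be the symmetric process made of those jumps of the stable process that lie in $D$. Put $\Xi(u)=u\ln(e+u)$. Let $\mathcal M$ be the space of pairs $(f,D)$, modulo null sets, where $f$ is a PDF on $[0,1]$ with $\Xi(f)\in L^1$. We give it the metric
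\[
\|\Xi(f)-\Xi(\tilde f)\|_1+\int_{D\triangle\tilde D}a^2\,\nu_\alpha(da).
\]
Since $\Xi'\ge1$, this metric controls $\|f-\tilde f\|_1$, and it is complete. Write $h_{f,D}(\eta)=h(X+L^D_\eta)$, where $X$ has PDF $f$.

\begin{theorem}\label{thm3}
For all $(f,D)$ in a dense $G_\delta$ subset of $\mathcal M$, the following hold. The noise $L^D_\eta$ has a PDF for every $\eta>0$. The function $h_{f,D}$ is continuously differentiable on $(0,\infty)$, and it has no finite second derivative at any point of a dense $G_\delta$ subset of $(0,\infty)$.
\end{theorem}

\begin{IEEEproof}
We first check that $h_{f,D}(\eta)$ is finite and continuous in $(f,D)$. Let $q$ be the PDF of $X+L^D_\eta$. Since $\Xi$ is convex, $\Xi(q)\le\E\,\Xi(f)(\cdot-L^D_\eta)$. We have
\[
\E\big(L^D_\eta-L^{\tilde D}_\eta\big)^2=\eta\int_{D\triangle\tilde D}a^2\,\nu_\alpha(da),
\]
so both $q$ and this majorant depend continuously on $(f,D)$ in $L^1$. The same is true of $q\ln(1+y^2)$, because the second moments are uniformly bounded. Inequality~(\ref{dom}) and the DCT give the claim.

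For $\theta>0$ and an integer $k\ge1$, let $\mathcal U_{\theta,k}$ be the set of pairs such that
\begin{equation}\label{diff}
2h_{f,D}(\theta)-h_{f,D}(\theta-\delta)-h_{f,D}(\theta+\delta)>k\delta^2\quad\text{for some }0<\delta<\min(\theta,1/k).
\end{equation}
This set is open. To show that it is dense, it suffices to approximate a pair for which $f$ is bounded and $D$ avoids a neighbourhood of $0$. For such a pair, $\lambda=\nu_\alpha(D)$ is finite.

Take $u$ from Lemma~\ref{lem4}. For $m<j\le n$, let $I_j$ be the interval with left endpoint $3^{-j}$ and $\nu_\alpha(I_j)=j^{-2/3}$. Its length is $O(3^{-j(1+\alpha)})$, so for large $m$ the intervals $\pm I_j$ are disjoint from each other and from $D$. Let $D_m$ be the union of $D$ and these intervals. Then $(f,D_m)\to(f,D)$.

We have $L^{D_m}=L^D+\xi$, where $\xi$ is independent of $L^D$. Rounding its jumps to $\pm3^{-j}$ couples $\xi$ with $Z$ so that
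\[
\E|\xi_\eta-3^{-n}Z_\eta|=O\big(\Lambda3^{-m(1+\alpha)}\big).
\]
Both $n-m$ and $c$ are $o(m)$. By~(\ref{ubounds}) it follows that $\E u(\cdot-\xi_\eta)-\E u(\cdot-3^{-n}Z_\eta)\to0$ uniformly. Both functions take values in $[1/c,Ce^{\theta c}]$, where $x\ln x$ is $O(c)$-Lipschitz. Hence~(\ref{hinge}) also holds for $\xi_\eta$.

Let $X_g$ be an independent RV with PDF $g=u1_{[0,1]}$. By fact~(c),
\[
h(X_g+\xi_\eta)=-c\,(\theta-\eta)_++o(c).
\]
With probability $e^{-\lambda\eta}$, the process $L^D$ has not jumped by time $\eta$. Conditionally on the complementary event, the PDF and the first absolute moment of $X_g+\xi_\eta+L^D_\eta$ are bounded uniformly in $m$, because the jumps of $L^D$ have a bounded PDF. Its entropy is then $O(1)$. By fact~(a),
\[
h_{g,D_m}(\eta)=-c\,e^{-\lambda\eta}(\theta-\eta)_++o(c).
\]

Fix $\epsilon>0$ and put $f_m=(1-\epsilon/c)f+(\epsilon/c)g$. Fact~(a) and the continuity proved above give
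\[
h_{f_m,D_m}(\eta)\longrightarrow h_{f,D}(\eta)-\epsilon\,e^{-\lambda\eta}(\theta-\eta)_+ .
\]
The function $h_{f,D}$ is concave by Theorem~\ref{thm1} (it is constant if $\lambda=0$). So for the limit function the left-hand side of~(\ref{diff}) is at least $\epsilon e^{-\lambda\theta}\delta$, which exceeds $k\delta^2$ for small $\delta$. Thus $(f_m,D_m)\in\mathcal U_{\theta,k}$ for large $m$. By the MVT,
\[
\|\Xi(f_m)-\Xi(f)\|_1\le\big(\theta c+O(1)\big)\frac{2\epsilon}c\longrightarrow2\theta\epsilon .
\]
As $\epsilon$ is arbitrary, $\mathcal U_{\theta,k}$ is dense.

The sets $\{(f,D):\nu_\alpha(D)>k\}$ are also open, and they are dense because a small neighbourhood of $0$ may be added to $D$. Intersect all of them with the sets $\mathcal U_{\theta,k}$, for rational $\theta>0$ and $k\ge1$. By Baire's theorem the intersection is a dense $G_\delta$.

For a pair in this intersection, the L\'evy measure of $L^D$ is infinite and absolutely continuous. This implies that $L^D_\eta$ has a PDF for every $\eta>0$~\cite[Thm.~27.7]{sato}. The function $h_{f,D}$ is continuously differentiable by Theorem~\ref{thm1}. For each $k$, the set of $\theta$ satisfying~(\ref{diff}) is open and contains the positive rationals. The intersection of these sets is a dense $G_\delta$. At each of its points the second difference quotients are unbounded as $\delta\to0$, so there is no finite second derivative.
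\end{IEEEproof}

\end{document}
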